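\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Tra}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Wcal}{\mathcal{W}}
\DeclareMathOperator{\sign}{sign}

\title{\bf The Price Of A Changing Behavior Policy In Online Inference For Reinforcement Learning}
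\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online inference for policy evaluation usually assumes a fixed behavior policy, although learning agents change their behavior continually. We determine what can be inferred without this assumption when the value function is linear in the features. Gradient temporal difference (GTD) learning still converges, but its averaged iterate is no longer root-$n$ consistent, and the coverage of the online bootstrap can tend to zero under $\epsilon$-greedy sampling. We construct a different confidence interval with the same order of cost as GTD. Its asymptotic coverage is guaranteed uniformly over all behavior policies, with no assumption of exploration, mixing or convergence, and without action probabilities. On persistently informative trajectories, its standard error is at most the harmonic mean over time of the stationary standard errors, so nothing is lost when the policy is fixed. When the instruments span the efficient ones, this harmonic mean is the exact price of a changing policy: no procedure with the same coverage guarantee, online or offline, can match it on all piecewise stationary schedules and beat it on one.
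\end{abstract}

\section{Introduction}

A reinforcement learning (RL) system often has to evaluate a target policy from a stream of transitions generated by another policy, the behavior policy. Deciding whether to deploy the target policy calls for a confidence interval, and the size of the stream calls for one that can be updated without storing data. \citet{ramprasad} proposed an online bootstrap for this purpose. It runs randomly perturbed copies of temporal difference (TD) or gradient TD (GTD) learning alongside the original recursion.

Their behavior policy is fixed. In practice it is retrained, made greedy with respect to current estimates, or changed by an operator who is watching the results. Section 6.1 of their paper raises this problem. It notes that convergence of GTD is not known in this case, and anticipates that the bootstrap would carry over once convergence was proved. This leaves three questions. Does GTD converge? Does the bootstrap carry over? If it does not, what is the most precise inference that remains valid however the behavior policy evolves?

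\subsubsection*{Our Contributions}
We answer all three questions for value functions that are linear in the features.

First, GTD converges almost surely under every history-dependent behavior policy in a class, provided that the usual conditions hold uniformly for the \emph{stationary} policies in that class (Theorem \ref{thm:gtd}). The policy may change at every step.

Second, the bootstrap does not carry over. In a two-state problem with $\epsilon$-greedy behavior and step sizes of order $t^{-\eta}$, the averaged iterate has a systematic error of order $n^{-\eta/2}$, up to logarithms. The coverage of the bootstrap intervals tends to zero (Theorem \ref{thm:fail}).

Third, and mainly, we give a fully online interval and prove that it cannot be improved. The interval is asymptotically valid under \emph{every} behavior policy, and its length obeys an oracle inequality along the realized trajectory (Theorem \ref{thm:main}). Suppose that policy $b_i$ happens to be used for a fraction $\lambda_i$ of the time, and that it would give asymptotic standard deviation $\sigma(b_i)$ if it were used throughout. Then our interval is as short as a Wald interval with standard deviation
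\begin{equation}\label{eq:harmonic}
\Big(\sum_i \lambda_i/\sigma(b_i)\Big)^{-1}.
\end{equation}
Theorem \ref{thm:opt} is the matching lower bound, with $\sigma(b_i)$ the semiparametric efficiency bound. Any valid procedure that is efficient under a fixed policy does no better than \eqref{eq:harmonic} after one switch. Any valid procedure that also attains \eqref{eq:harmonic} after one switch does no better after two, and so on.

\subsubsection*{Related Work}
The online bootstrap originates with \citet{fang}. Independent multipliers miss autocorrelation in the noise, as pointed out by \citet{liu} and \citet{samsonov}, who propose block methods. Our counterexample has a different cause, since its noise is a martingale difference sequence. GTD is due to \citet{sutton08,sutton09}, and \citet{yu} analyzes it under a fixed behavior policy. Our stability proof adapts the persistent excitation argument of \citet{morgan} for skew-symmetric systems.

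Classical inference survives adaptive sampling when the design stabilizes \citep{laiwei,shen}. Otherwise the standard remedy, which we also use, is a martingale estimating equation with predictable weights. \citet{luedtke}, \citet{hadad}, \citet{bibaut} and \citet{zhang21} build such weights from action probabilities or from estimated conditional variances. \citet{syrgkanis} do so for episodic RL with a known behavior policy, and allow exploration to decay. \citet{deshpande} and \citet{khamaru} construct decorrelating weights recursively in linear regression. \citet{zhang20} and \citet{shi} standardize within long batches during which the policy is frozen. More recently, \citet{lu} allow a prespecified time-varying policy in finite models. \citet{ganesaraman} obtain normality for many trajectories and a fixed number of policy updates, and consistency when the number of updates grows. Our method needs no action probabilities, batches or consistent conditional variance estimates, and it comes with a lower bound.

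Several ingredients are borrowed. Controlling time averages against an arbitrary sequence is the idea behind approachability \citep{blackwell} and adaptive conformal inference \citep{gibbs}. Primal-dual learning of weights for Bellman residuals appears in \citet{nachum}, and our normalizer is the moving average of RMSProp \citep{tieleman}. The lower bound is a converse to the conditional error principle for adaptive clinical trials \citep{proschan,muller}, and the limiting optimal test is the inverse normal combination test \citep{lehmacher}.

Section \ref{sec:background} sets up the problem and Section \ref{sec:method} describes the method. Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} discusses their limits. All proofs are in the supplementary material.

\section{Background}\label{sec:background}

\subsection{Policy Evaluation Under A Changing Behavior Policy}
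Consider a Markov decision process (MDP) with a standard Borel state space, finitely many actions and discount factor $\gamma\in[0,1)$. At step $t$ the agent is in state $s_t$ and draws an action $a_t$ from a distribution $b_t$. It then observes $(r_t,s_{t+1})\sim\Pcal(\cdot\,|\,s_t,a_t)$. Let $\Fcal_t$ be the history up to $s_{t+1}$. A \emph{behavior policy} is any rule for which $b_t$ is $\Fcal_{t-1}$-measurable. It is \emph{stationary} if $b_t=b(\cdot\,|\,s_t)$ for a fixed $b$.

Let $\pi$ be the target policy and $\phi$ a feature map into $\R^d$. We use two formulations.

\subsubsection*{Action-Value Form}
Suppose that $Q^\pi(s,a)=\phi(s,a)\Tra\theta_*$. Put
\[
\psi_t=\phi(s_t,a_t)-\gamma\sum_a\pi(a|s_{t+1})\phi(s_{t+1},a),\qquad x_t=x(s_t,a_t),
\]
where $x$ is a vector of $m\ge d$ instruments, for instance $x=\phi$. These quantities do not involve $b_t$.

\subsubsection*{State-Value Form}
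Suppose that $V^\pi(s)=\phi(s)\Tra\theta_*$. As in \citet{ramprasad}, put
\[
\psi_t=\phi(s_t)-\gamma\phi(s_{t+1}),\qquad x_t=\rho_t\phi(s_t),\qquad \rho_t=\pi(a_t|s_t)/b_t(a_t).
\]

In both forms we write
\[
\varepsilon_t=r_t-\psi_t\Tra\theta_*,\qquad \xi_t=x_t\varepsilon_t,\qquad A_t=x_t\psi_t\Tra,\qquad S_t=\xi_t\xi_t\Tra .
\]
The Bellman equation gives $\E[\xi_t|\Fcal_{t-1}]=0$, provided in the second form that $b_t$ covers $\pi$. The target of inference is $\tau_*=u\Tra\theta_*$ for a known vector $u$. This includes the value of $\pi$ under a reference distribution. We rescale so that $|u|=1$ and put $P=I-uu\Tra$. Throughout, $|\cdot|$ is the Euclidean or operator norm.

\subsection{GTD Learning And The Online Bootstrap}
With the TD error $e_t=r_t-\psi_t\Tra\theta_{t-1}$ and with $\theta_0=0$, $y_0=0$, the GTD update is
\begin{equation}\label{eq:gtd}
\theta_t=\theta_{t-1}+\alpha_tA_t\Tra y_{t-1},\qquad y_t=y_{t-1}+\alpha_t(x_te_t-M_ty_{t-1}).
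\end{equation}
GTD1 takes $M_t=I$. GTD2 takes $M_t=x_tx_t\Tra$ in the first form and $M_t=\phi(s_t)\phi(s_t)\Tra$ in the second. The error $\Delta_t=(\theta_t-\theta_*,y_t)$ satisfies
\begin{equation}\label{eq:err}
\Delta_t=(I-\alpha_tH_t)\Delta_{t-1}+\alpha_t\begin{pmatrix}0\\ \xi_t\end{pmatrix},\qquad H_t=\begin{pmatrix}0&-A_t\Tra\\ A_t&M_t\end{pmatrix}.
\end{equation}
Let $\Gamma(t,s)=(I-\alpha_tH_t)\cdots(I-\alpha_{s+1}H_{s+1})$, with $\Gamma(s,s)=I$.

A replicate of the online bootstrap runs \eqref{eq:gtd} on the same data with $\alpha_t$ replaced by $\alpha_tW_t$. The $W_t$ are bounded i.i.d.\ multipliers with mean one, independent of the data. Intervals around $\bar\theta_n=n^{-1}\sum_{t\le n}\theta_t$ are formed from the quantiles, or the standard deviation, of the differences between the averaged replicates and $\bar\theta_n$.

\section{Method}\label{sec:method}

\subsection{Self-Calibrating Weights}
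We use GTD only as a pilot estimator. For weights $\omega_t=w_{t-1}\Tra x_t$ with $w_{t-1}$ measurable with respect to $\Fcal_{t-1}$, define
\begin{equation}\label{eq:sums}
R_n=\sum_{t\le n}\omega_tr_t,\qquad \Psi_n=\sum_{t\le n}\omega_t\psi_t,\qquad \Omega_n=\sum_{t\le n}\omega_t^2e_t^2,\qquad D_n=u\Tra\Psi_n .
\end{equation}
Our estimator is $\hat\tau_n=u\Tra\theta_n+(R_n-\Psi_n\Tra\theta_n)/D_n$. Since $\Psi_n=D_nu+P\Psi_n$,
\begin{equation}\label{eq:pivot}
D_n(\hat\tau_n-\tau_*)=\sum_{t\le n}w_{t-1}\Tra\xi_t-(P\Psi_n)\Tra(\theta_n-\theta_*).
\end{equation}
We therefore want $P\Psi_n$ to be small, $\Omega_n$ to be close to $n$, and $D_n$ to be as large as these two constraints allow. The conditional means of $A_t$ and $S_t$ would determine such weights, but they cannot be tracked when the policy may change at every step.

The two constraints, however, involve only observed time averages, so they can be enforced by feedback. Start from $g_0=0\in\R^m$, $v_0=u$ and $\kappa_0=1$. Set $q_t=|v_{t-1}|\,g_{t-1}\Tra x_t$ and
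\begin{align}
g_t&=g_{t-1}+\zeta_t\,x_t\big(\psi_t\Tra v_{t-1}/|v_{t-1}|-e_t^2\,x_t\Tra g_{t-1}\big),\label{eq:g}\\
v_t&=v_{t-1}-\beta_t\,q_tP\psi_t,\label{eq:v}\\
\kappa_t&=\kappa_{t-1}+\alpha_t\,(q_t^2e_t^2-\kappa_{t-1}).\label{eq:kappa}
\end{align}
The weights are $w_t=|v_t|g_t/\sqrt{\kappa_t}$, so that $\omega_t=q_t/\sqrt{\kappa_{t-1}}$. Note that $u\Tra v_t=1$, and hence $|v_t|\ge1$.

If a recursion stays bounded, its update directions must average to zero. Applied to $v_t$ and to $\log\kappa_t$, this observation gives the two constraints. The fastest recursion \eqref{eq:g} makes $D_n$ large. None of the three sequences has to converge.

\subsection{Constructing Confidence Intervals}
An arbitrary behavior policy may fail to identify $\theta_*$, so the procedure checks its own pilot. Define epochs $[t_k,t_{k+1}]$ by $t_1=3$ and $t_{k+1}=t_k+\lceil t_k^\eta\log^2t_k\rceil$, where $\alpha_t=\alpha_0t^{-\eta}$. At time $t_k$, draw a probe $G_k\sim\Ncal(0,I_{d+m})$ and run it through \eqref{eq:gtd} with zero rewards. The probes are independent of the data, so they are not shown to the behavior policy. Epoch $k$ \emph{passes} if $|\Gamma(t_{k+1},t_k)G_k|\le t_k^{-2}$.

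Let $\Ccal_n$ be the event that every epoch contained in $[\sqrt n,n]$ passes and that
\begin{equation}\label{eq:checks}
D_n>0,\qquad \max_{t<n}|w_t|\le\log n,\qquad \Big|\frac{\Omega_n}{n}-1\Big|\le\frac1{\log n},\qquad |P\Psi_n|\le\frac{n^{(1+\eta)/2}}{\log^5n}.
\end{equation}
Fix $p\in(0,1/2)$ and let $z=\Phi^{-1}(1-p)$, where $\Phi$ is the standard normal distribution function. The interval of level $1-2p$ is
\begin{equation}\label{eq:ci}
[L_n,U_n]=\big[\hat\tau_n-z\sqrt n/D_n,\ \hat\tau_n+z\sqrt n/D_n\big]\ \text{ on }\Ccal_n,\qquad [L_n,U_n]=[-\infty,\infty]\ \text{ otherwise}.
\end{equation}
Algorithm \ref{alg} uses $O(d+m)$ memory and $O(d+m)$ operations per step. It does not need to know the horizon or any constant of the MDP.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Unit vector $u$, level $p$, step sizes $\alpha_t,\beta_t,\zeta_t$.}
\For{$t=1,2,\ldots$}{
Observe $x_t,\psi_t,r_t$ and compute $e_t,q_t,\omega_t$.\;
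Update $(\theta_t,y_t)$ by \eqref{eq:gtd} and $(g_t,v_t,\kappa_t)$ by \eqref{eq:g}--\eqref{eq:kappa}.\;
Update the sums \eqref{eq:sums} and the running maximum of $|w_t|$.\;
Advance the probe. If an epoch ends, record its start time if it failed, overwriting the previous record, and draw a new probe.\;
}
\KwOut{At any time $n$, the interval \eqref{eq:ci}.}
\caption{Self-Calibrating Online Inference}\label{alg}
\end{algorithm}

\section{Main Results}\label{sec:theory}

\subsection{GTD Learning Under A Changing Behavior Policy}\label{sec:gtd}
We begin with the two standing assumptions.

\medskip\noindent\textbf{(A1)} \emph{The sequence $(x_t,\psi_t,r_t,M_t)$ is adapted, $M_t$ is symmetric positive semidefinite, and $\E[\xi_t|\Fcal_{t-1}]=0$. The norms of $x_t,\psi_t,r_t,M_t$ and $\theta_*$ are at most a constant $B$.}

\medskip
In the action-value form with bounded rewards, features and instruments, (A1) holds for every behavior policy. The state-value form also needs $\rho_t$ to be bounded.

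\medskip\noindent\textbf{(A2)} \emph{The step sizes are $\alpha_t=\alpha_0t^{-\eta}$, $\zeta_t=t^{-\eta_1}$ and $\beta_t=t^{-\eta_2}$, with $\alpha_0\in(0,1)$, $\eta\in(1/2,1)$ and $0<\eta_1<\eta_2<(3\eta-1)/2$.}

\medskip
One choice is $(\eta_1,\eta_2,\eta)=(1/4,1/2,3/4)$. Note that (A2) implies $\eta_2<\eta$. The bound $\alpha_0<1$ serves only to keep $\kappa_t$ positive.

Precision depends on how informative the realized trajectory is. Fix $\iota\in(0,\eta_1)$ and $c>0$. We call the trajectory \emph{exciting after $T$}, and denote this event by $\Ecal_T$, if the following holds. For all $t\ge T$ and $t^\iota\le\ell\le t$, the averages $\bar A,\bar S,\bar M$ of $A_k,S_k,M_k$ over $t<k\le t+\ell$ have smallest singular values at least $c$. The exponents can be chosen to accommodate any $\iota<1$, so long uninformative stretches are allowed.

The next assumption is a sufficient condition for excitation. Given a floor $b_0(a|s)\ge0$, let $\Bcal$ be the set of stationary policies with $b\ge b_0$. A behavior policy \emph{stays in $\Bcal$} if $b_t(a)\ge b_0(a|s_t)$ for all $t$ and $a$. In the state-value form we take $\pi/b_0$ to be bounded. Let $\Pcal_b$ be the state transition kernel under $b$.

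\medskip\noindent\textbf{(A3)} \emph{Each $\Pcal_b$, $b\in\Bcal$, has an invariant law $\mu_b$, and
\[
\sup_{b\in\Bcal}\sum_{k\ge0}\sup_s\|\Pcal_b^k(s,\cdot)-\mu_b\|_{\rm TV}<\infty .
\]
The stationary means $A_b,S_b,M_b$ of $A_t,S_t,M_t$ have smallest singular values at least $3c$.}

\medskip
This is the usual requirement of uniform ergodicity and nondegeneracy, and it concerns stationary policies only. For a finite MDP with $b_0>0$, uniformity in $b$ follows from compactness. The choice $b_0=b$ gives $\Bcal=\{b\}$.

\begin{proposition}\label{prop:exc}
Under (A1) and (A3), $\Pbb(\Ecal_T)\to1$ as $T\to\infty$, uniformly over behavior policies that stay in $\Bcal$.
\end{proposition}

\begin{theorem}\label{thm:gtd}
Under (A1) and (A2), $|\theta_t-\theta_*|+|y_t|=O(t^{-\eta/2}\log^4t)$ almost surely on $\bigcup_T\Ecal_T$. If (A3) also holds, this is true almost surely for every behavior policy that stays in $\Bcal$.
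\end{theorem}

Under a stationary policy, averaging improves this rate to $n^{-1/2}$. The following example shows that in general it gains at most logarithms.

States and actions are $\pm1$, and $s_{t+1}=a_t$. Rewards are independent fair signs, $\gamma\in(0,1)$, and $\pi$ is uniform. Use the state-value form with $\phi(s)=1+(1-\gamma)s/4$, so that $V^\pi=0$ and $\theta_*=0$. The behavior policy is $\epsilon$-greedy, with $\epsilon\in(0,1)$. With probability $\epsilon$ it acts uniformly. Otherwise it moves to the state with the larger estimated value $\phi(s)\theta_{t-1}$, breaking ties toward $+1$. Assumptions (A1) and (A3) hold with $b_0=\epsilon/2$.

\begin{theorem}\label{thm:fail}
In this example, for GTD1 or GTD2 with any $\alpha_0>0$ and $\eta\in(1/2,1)$,
\[
\Pbb\big(\bar\theta_n-\theta_*\le-n^{-\eta/2}/\log^5n\big)\to1 .
\]
At any fixed level and with any number of replicates, the quantile and standard error intervals of the online bootstrap cover $\theta_*$ with probability tending to zero.
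\end{theorem}

The greedy policy never settles here because the two states have equal values. This is the situation under the null hypothesis of an A/B test.

\subsection{Coverage And Length}\label{sec:cov}
For $A$ of full column rank and $S$ positive definite, put
\[
\sigma(A,S)^2=u\Tra(A\Tra S^{-1}A)^{-1}u,\qquad \sigma(b)=\sigma(A_b,S_b).
\]
When $m=d$, we have $\sigma(b)^2=u\Tra A_b^{-1}S_b(A_b^{-1})\Tra u$, the asymptotic variance of averaged GTD under $b$.

Fix any $\varrho\in(\eta_1,\eta_2)$. Cut time into windows $\Wcal_j=(n_j,n_{j+1}]$, with $n_1=1$ and $n_{j+1}=n_j+\lceil n_j^\varrho\rceil$. Let $\bar A_j,\bar S_j$ be the realized averages over $\Wcal_j$, and set
\[
\frac1{\bar\sigma_n}=\frac1n\sum_{j:\ \Wcal_j\subset[\sqrt n,\,n]}\frac{n_{j+1}-n_j}{\sigma(\bar A_j,\bar S_j)} .
\]
On $\Ecal_T$ this is well defined, and $\bar\sigma_n$ is bounded, for large $n$. The algorithm does not use $\iota$, $c$ or $\varrho$.

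\begin{theorem}\label{thm:main}
Assume (A2). The suprema below are over all processes satisfying (A1) with given $B,m,d$.
\begin{enumerate}[(a)]
\item $\limsup_n\sup\Pbb(L_n>\tau_*)\le p$ and $\limsup_n\sup\Pbb(U_n<\tau_*)\le p$. Along any sequence of such processes with $\Pbb(\Ccal_n)\to1$,
\[
D_n(\hat\tau_n-\tau_*)/\sqrt n\implies\Ncal(0,1).
\]
\item For every $T$ and every $\delta>0$,
\[
\sup\Pbb\Big(\Ecal_T\cap\big\{U_n-L_n>2z(\bar\sigma_n+\delta)/\sqrt n\big\}\Big)\to0 .
\]
\end{enumerate}
\end{theorem}

A \emph{schedule} $\bb=(b_1,\ldots,b_k;\lambda_1,\ldots,\lambda_k)$ splits the first $n$ steps into consecutive stages of lengths $\lambda_in+O(1)$, and uses $b_i\in\Bcal$ in stage $i$. Here $\lambda_i>0$ and $\sum_i\lambda_i=1$.

\begin{corollary}\label{cor}
Assume (A1)--(A3) in the action-value form. For any sequence of behavior policies that stay in $\Bcal$, the coverage of \eqref{eq:ci} tends to $1-2p$, and
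\begin{enumerate}[(i)]
\item $n/D_n\le\sup_{b\in\Bcal}\sigma(b)+o_p(1)$;
\item $n/D_n\le\big(\sum_i\lambda_i/\sigma(b_i)\big)^{-1}+o_p(1)$ under the schedule $\bb$. The same holds if the expected total variation distance between the actual and the scheduled action distributions, averaged over $t\le n$, tends to zero.
\end{enumerate}
\end{corollary}

By (i), the worst adaptive policy is no worse than the worst stationary one. By (ii) with $k=1$, the interval is as short as the stationary Wald interval whenever the behavior policy converges to a fixed $b$.

\subsection{Optimality}\label{sec:opt}
Fix an MDP that satisfies (A1) and (A3) in the action-value form. Let $\bar\psi(s,a)=\E[\psi|s,a]$, and suppose that $\varsigma^2(s,a)=\E[\varepsilon^2|s,a]$ is bounded away from zero. For $h\in\R^d$ and large $n$, define the neighboring MDP
\begin{equation}\label{eq:local}
\Pcal_{n,h}(dr,ds'|s,a)=\Big(1+\frac{\varepsilon\,\bar\psi\Tra h}{\sqrt n\,\varsigma^2-\E[\varepsilon\psi|s,a]\Tra h}\Big)\Pcal(dr,ds'|s,a).
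\end{equation}
Under \eqref{eq:local}, $\varepsilon-\psi\Tra h/\sqrt n$ has conditional mean zero. Hence $Q^\pi$ is still linear, with parameter $\theta_*+h/\sqrt n$, and the target is $\tau_{n,h}=\tau_*+u\Tra h/\sqrt n$. Write $\Pbb_{n,h}$ for the law of the data, and put
\[
J(b)=\E_{\mu_b\otimes b}\big[\bar\psi\bar\psi\Tra/\varsigma^2\big],\qquad \sigma_*(b)^2=u\Tra J(b)^{-1}u .
\]
The matrix $J(b)$ is invertible because $A_b=\E[x\bar\psi\Tra]$ has full column rank. The variance $\sigma_*(b)^2$ is the efficiency bound for a conditional moment restriction \citep{chamberlain}.

We say that the instruments \emph{span the efficient ones} if $\bar\psi/\varsigma^2=Kx$ for some matrix $K$, which need not be known. Then $A_b=S_bK\Tra$, so $A_b\Tra S_b^{-1}A_b=J(b)$ and $\sigma(b)=\sigma_*(b)$. In a finite MDP, the indicators of the state-action pairs always have this property.

A \emph{procedure} is a sequence of possibly randomized lower confidence bounds $L_n$. It may depend on the base MDP, on the whole trajectory and on a log of the policies that were in force. It is not told what the behavior policy would have done on other trajectories. Call it \emph{honest} if
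\[
\limsup_n\Pbb_{n,h}(L_n>\tau_{n,h})\le p
\]
for every $h$ and every sequence of behavior policies that stay in $\Bcal$.

Fix $h$ with $u\Tra h>0$. We measure precision by the \emph{power} $\Pbb_{n,h}(L_n>\tau_*)$. A Gaussian estimator with the harmonic mean standard deviation has power
\[
\Pi(\bb)=\Phi\Big(u\Tra h\sum_{i=1}^k\frac{\lambda_i}{\sigma_*(b_i)}-z\Big).
\]
Let $\bb^j$ be the schedule that follows $\bb$ through stage $j$ and then keeps $b_j$. Thus $\bb^1$ is stationary and $\bb^k=\bb$.

\begin{theorem}\label{thm:opt}
In the setting above:
\begin{enumerate}[(a)]
\item Let $\bb$ have $k$ stages. Suppose that the power of an honest procedure under $\bb^j$ has limit inferior at least $\Pi(\bb^j)$ for each $j<k$. Then its power under $\bb$ has limit superior at most $\Pi(\bb)$.
\item If (A2) holds and the instruments span the efficient ones, then Algorithm \ref{alg} is honest, and its power tends to $\Pi(\bb)$ under every schedule $\bb$.
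\end{enumerate}
In case (b), no honest procedure is asymptotically as powerful as Algorithm \ref{alg} under every schedule and more powerful under one. Among honest procedures that are efficient under stationary policies, it is most powerful under every schedule with one switch.
\end{theorem}

The price can be substantial. Take one state, $\gamma=0$ and two actions with unit reward variances, and consider the difference of the mean rewards. Let the first action have probability $0.9$ in the first half of the run and $0.1$ in the second. An analyst who knows that this schedule was fixed in advance attains standard deviation $2$. The harmonic mean is $10/3$. By Theorem \ref{thm:opt}, no honest procedure can do better than $10/3$ if it would have been efficient had the switch not occurred.

\section{Discussion and Future Work}\label{sec:discussion}
Protection against an arbitrary behavior policy costs nothing, to first order, when the policy turns out to be fixed. When the policy changes, the cost is given by a harmonic mean. We close with the limits of these results.

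\subsection{Vanishing Exploration And Finite Samples}
The coverage guarantee allows exploration to vanish, but the length guarantee does not, and the interval may then be the whole line. Any interval whose error probability tends to zero can be reported instead when $\Ccal_n$ fails. Finding the optimal length in this regime is open. Our results are asymptotic and we report no simulations. The thresholds in \eqref{eq:checks} were chosen for the proofs and would need calibration in practice.

\subsection{Other Trade-Offs}
Theorem \ref{thm:opt} does not assert that one procedure is best under all schedules. Giving up some efficiency under stationary policies can buy power under an anticipated schedule. It would be useful to describe this whole frontier.

\subsection{Model Misspecification}
Linearity of the value function makes $\theta_*$ the same for all behavior policies. Without it, the GTD fixed point moves with the policy, and a target of inference has to be chosen before the present questions can be asked.

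\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

Let $\Gcal_T$ be the event that
\[
\Big|\sum_{k=t+1}^{t+\ell}\xi_k\Big|\le\sqrt\ell\,\log t\qquad\text{for all }t\ge T\text{ and }1\le\ell\le t .
\]
Azuma's inequality, applied to each coordinate, gives $\Pbb(\Gcal_T^c)\le\sum_{t\ge T}2mt\exp(-\log^2t/C)$. Hence $\Pbb(\Gcal_T)\to1$ uniformly under (A1).

The letters $C,c_1,c_2,\ldots$ denote positive constants. When we work on $\Gcal_T$ or $\Ecal_T$, the constants and the $O(\cdot)$ and $o(\cdot)$ bounds are deterministic. They depend only on $T,c,\iota,\varrho,B,m,d$ and the step sizes. We repeatedly use summation by parts in the form
\begin{equation}\label{eq:abel}\tag{SP}
\Big|\sum_{t=a}^bK_t(f_t-f_{t-1})\Big|\le|K_b||f_b|+|K_a||f_{a-1}|+\sum_{t=a}^{b-1}|K_{t+1}-K_t||f_t| .
\end{equation}
We also use the following central limit theorem \citep[Theorem 2.3]{mcleish}. If a martingale difference array $X_{n,t}$ is bounded by constants that tend to zero, and $\sum_tX_{n,t}^2\to1$ in probability, then $\sum_tX_{n,t}\implies\Ncal(0,1)$.

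\section{Proofs for Section \ref{sec:gtd}}
The only properties of the step sizes used in this section are $\alpha_0>0$ and $\max(\iota,1/2)<\eta<1$.

\subsubsection*{Proof of Proposition \ref{prop:exc}}
We use the occupancy measure reduction that goes back to \citet{derman}. Fix $t$ and an integer $L$. Given $\Fcal_t$, average the laws of $(s_k,a_k)$ over $t<k\le t+L$, and write the result as $\bar\mu\otimes\bar b$. We may take $\bar b\in\Bcal$. The measure $\bar\mu\Pcal_{\bar b}$ is the average law of $s_{k+1}$, so $\|\bar\mu-\bar\mu\Pcal_{\bar b}\|_{\rm TV}\le2/L$. Since
\[
\bar\mu-\mu_{\bar b}=\sum_{k\ge0}(\bar\mu-\bar\mu\Pcal_{\bar b})\Pcal_{\bar b}^k,
\]
(A3) gives $\|\bar\mu-\mu_{\bar b}\|_{\rm TV}\le C/L$. In the action-value form it follows that
\begin{equation}\label{eq:block}
\E\Big[\frac1L\sum_{k=t+1}^{t+L}(A_k,S_k,M_k)\,\Big|\,\Fcal_t\Big]=(A_{\bar b},S_{\bar b},M_{\bar b})+O(1/L).
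\end{equation}
In the state-value form, $\E[A_k|\Fcal_{k-1}]$ and $M_k$ are functions of $s_k$, so the first and third components of \eqref{eq:block} still hold. Moreover,
\[
\E[S_k|\Fcal_{k-1}]=\phi(s_k)\phi(s_k)\Tra\sum_a\frac{\pi(a|s_k)^2}{b_k(a)}\E[\varepsilon^2|s_k,a]
\]
is convex in $b_k$. By Jensen's inequality, the second component is at least $S_{\bar b}-(C/L)I$.

A mixture of two measures $\mu_b\otimes b$ with $b\in\Bcal$ has the form $\mu\otimes b'$, with $b'\in\Bcal$ and $\mu\Pcal_{b'}=\mu$. Hence these measures form a convex set, and so do the matrices $A_b$. For $L$ large, any average of conditional block means therefore has three components with smallest singular values at least $2c$.

Cut $(t,t+\ell]$ into blocks of length $L$ and a remainder. The block averages minus their conditional means are bounded martingale differences. By Azuma's inequality, the window violates the condition in $\Ecal_T$ with probability at most $Ce^{-\ell/C}$. Summing over $\ell\ge t^\iota$ and $t\ge T$ completes the proof. \qed

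\medskip
The off-diagonal part of $H_t$ is skew-symmetric. So for $\Delta=(a,y)$,
\begin{equation}\label{eq:energy}
|(I-\alpha_tH_t)\Delta|^2=|\Delta|^2-2\alpha_ty\Tra M_ty+\alpha_t^2|H_t\Delta|^2 .
\end{equation}
Since $\sum\alpha_t^2<\infty$, (A1) alone gives
\begin{equation}\label{eq:apriori}
|\Gamma(t,s)|\le C,\qquad|\Delta_t|\le C(1+t)^{1-\eta}.
\end{equation}
Call epoch $k$ \emph{contracting} if $|\Gamma(t_{k+1},t_k)|\le1/2$.

\begin{lemma}\label{lem:pilot}
Assume (A1). There are constants $C$ and $n_0$ such that the following holds on $\Gcal_{\sqrt n}$ for $n\ge n_0$. If all epochs contained in $[\sqrt n,n]$ are contracting, then $|\Delta_t|\le Ct^{-\eta/2}\log^4t$ for $2\sqrt n\le t\le n$.
\end{lemma}

\begin{proof}
For $\sqrt n\le t_k\le t\le t_{k+1}$, \eqref{eq:err} gives
\[
\Delta_t=\Gamma(t,t_k)\Delta_{t_k}+\sum_{s=t_k+1}^t\alpha_s\Gamma(t,s)(0,\xi_s).
\]
We have $\Gamma(t,s)-\Gamma(t,s-1)=\alpha_s\Gamma(t,s)H_s$. Hence the maximum and the total variation of $s\mapsto\alpha_s\Gamma(t,s)$ over the epoch are at most $Ct_k^{-\eta}\log^2t_k$. The partial sums of $\xi_s$ over the epoch are at most $Ct_k^{\eta/2}\log^2t_k$. By \eqref{eq:abel}, the sum in the display is at most $C\delta_k$, where $\delta_k=t_k^{-\eta/2}\log^4t_k$.

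Thus $|\Delta_t|\le C|\Delta_{t_k}|+C\delta_k$ within any epoch, and $|\Delta_{t_{k+1}}|\le|\Delta_{t_k}|/2+C\delta_k$ across a contracting one. Let $k_0$ index the first epoch in $[\sqrt n,n]$. Since $\delta_k/\delta_{k+1}\to1$, iteration and \eqref{eq:apriori} give
\[
|\Delta_{t_k}|\le C\sqrt n\,2^{-(k-k_0)}+C\delta_k\qquad(k\ge k_0,\ t_k\le n).
\]
The interval $[\sqrt n,2\sqrt n]$ contains at least $n^{(1-\eta)/2}/(C\log^2n)$ epochs. So the first term is at most $1/n$ once $t_{k+1}\ge2\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:stable}
Assume (A1). On $\Ecal_T$, we have $|\Gamma(t,s)|\le C\exp(-c_1\sum_{k=s+1}^t\alpha_k)$ for all $s\le t$.
\end{lemma}

\begin{proof}
Take $s$ large, and let $t$ be the first time with $\sum_{k=s+1}^t\alpha_k\ge1$. Then $t-s$ is of order $s^\eta$, and $\alpha_k=(1+o(1))\alpha_s$ on $(s,t]$. For a unit vector $\Delta$, write $(a_k,y_k)=\Gamma(k,s)\Delta$ in this proof, and let $Y=\max_{s\le k\le t}|y_k|$.

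The first block of the recursion gives $|a_k-a_s|\le CY$. Summing the second block then gives $|\sum_{k=s+1}^t\alpha_kA_ka_s|\le CY$. On $\Ecal_T$ the left side is at least $(c-o(1))|a_s|$. Hence $1\le|a_s|+|y_s|\le CY$, so $Y$ is bounded below.

The increments of $y_k$ are $O(\alpha_k)$. For a small fixed $\delta$, choose a subwindow next to the maximizing time whose step sizes sum to a number in $[\delta,2\delta]$. On it, $y_{k-1}$ is within $C\delta$ of a fixed vector of norm $Y$. Its length is of order $\delta s^\eta$, so the bound on $\bar M$ in $\Ecal_T$ applies for large $s$. Therefore
\[
\sum_{k=s+1}^t\alpha_ky_{k-1}\Tra M_ky_{k-1}\ge\delta cY^2/2-C\delta^2\ge c_2
\]
if $\delta$ is small enough. By \eqref{eq:energy}, $|\Gamma(t,s)\Delta|^2\le1-2c_2+o(1)\le1-c_2$. Multiply over successive windows, and use \eqref{eq:apriori} for the initial and final pieces.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:gtd}}
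The step sizes in epoch $k$ sum to at least $\log^2t_k/C$. By Lemma \ref{lem:stable}, on $\Ecal_T$,
\begin{equation}\label{eq:epoch}
|\Gamma(t_{k+1},t_k)|\le C\exp(-\log^2t_k/C).
\end{equation}
So all late epochs are contracting. Lemma \ref{lem:pilot} with $t=n$, together with \eqref{eq:apriori} for small $t$, gives
\begin{equation}\label{eq:rate}
|\Delta_t|\le Ct^{-\eta/2}\log^4(t+2)\qquad\text{for all }t\ge1\text{ on }\Gcal_T\cap\Ecal_T .
\end{equation}
Both events increase with $T$, and $\Pbb(\bigcup_T\Gcal_T)=1$. This proves the first claim. The second follows from Proposition \ref{prop:exc}. \qed

\subsubsection*{Proof of Theorem \ref{thm:fail}}
Here $1/2\le\rho_t\le1/\epsilon$, $\psi_t\ge(1-\gamma)/2$ and $\xi_t=x_tr_t$. So $A_t$, $S_t$ and $M_t$ lie between positive constants, and every trajectory is exciting. By \eqref{eq:rate}, $|\theta_t|+|y_t|\le Ct^{-\eta/2}\log^4(t+2)$ almost surely. In this proof, $C$ and the constants in $O(\cdot)$ may be random and finite. The increments of $\theta_t$ and $y_t$ are $O(\alpha_t)$.

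Let $\hat a_t=\sign\theta_t$, with $\sign0=1$. We have $\E[A_t|\Fcal_{t-1}]=\phi(s_t)(\phi(s_t)-\gamma)$, which is strictly increasing in $s_t$. Given $\Fcal_{t-2}$, the state $s_t$ equals $\hat a_{t-2}$ with probability $1-\epsilon/2$. Hence
\[
\E[A_t|\Fcal_{t-2}]=\mathsf A(\hat a_{t-2}),\qquad\E[M_t|\Fcal_{t-2}]=\mathsf M(\hat a_{t-2}),
\]
for constants with $\mathsf A(1)>\mathsf A(-1)>0$.

Write $X_n\approx X_n'$ if $X_n-X_n'=O_p(n^{1-\eta/2-\delta})$ for some $\delta>0$. Two substitutions preserve this relation in the sums below. Replacing a factor $\theta_{t-1}$ or $y_{t-1}$ by its value at $t-2$ costs $O(n^{1-\eta})$. Then replacing $A_t$ or $M_t$ by its mean given $\Fcal_{t-2}$ costs $O_p(\sqrt n)$. Indeed, after truncating the iterates, the odd and the even terms of the difference each form a martingale with bounded increments.

\emph{Step 1: the update of $y$.} By \eqref{eq:abel}, $\sum_{t\le n}(y_t-y_{t-1})/\alpha_t=O(n^{\eta/2}\log^4n)$. The summand equals $\xi_t-A_t\theta_{t-1}-M_ty_{t-1}$, and $\sum_{t\le n}\xi_t=O_p(\sqrt n)$. Therefore
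\begin{equation}\label{eq:f1}
\sum_{t\le n}\mathsf A(\hat a_t)\theta_t+\sum_{t\le n}\mathsf M(\hat a_t)y_t\approx0 .
\end{equation}

\emph{Step 2: the update of $\theta$.} The function $F(\theta)=\theta\,\mathsf M(\sign\theta)/\mathsf A(\sign\theta)$ is Lipschitz. Call $t$ a crossing if $\hat a_{t-2},\hat a_{t-1},\hat a_t$ are not all equal. Then
\begin{equation}\label{eq:f2}
\frac{F(\theta_t)-F(\theta_{t-1})}{\alpha_t}=\frac{\mathsf M(\hat a_{t-2})}{\mathsf A(\hat a_{t-2})}A_ty_{t-1}+O\big(|y_{t-1}|\one\{t\text{ is a crossing}\}\big).
\end{equation}
To sum the last term, cut time into windows $(s,s+\ell]$ with $\ell=\lceil s^{\eta/4}\rceil$. If $y$ has constant sign on $[s-1,s+\ell]$, then $\theta$ is monotone there, because $A_t>0$. The window then has at most two crossings and contributes $O(s^{-\eta/2}\log^4s)$. Otherwise $|y|=O(\alpha_s\ell)$ throughout, and the window contributes $O(\alpha_s\ell^2)=O(s^{-\eta/2})$. The total up to time $n$ is $O(n^{1-3\eta/4}\log^4n)$.

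By \eqref{eq:abel}, the left side of \eqref{eq:f2} sums to $O(n^{\eta/2}\log^4n)$. Hence $\sum_{t\le n}\mathsf M(\hat a_t)y_t\approx0$. With \eqref{eq:f1} this gives $\sum_{t\le n}\mathsf A(\hat a_t)\theta_t\approx0$, that is,
\begin{equation}\label{eq:f3}
\sum_{t\le n}\theta_t\approx-\frac{\mathsf A(1)-\mathsf A(-1)}{\mathsf A(1)+\mathsf A(-1)}\sum_{t\le n}|\theta_t| .
\end{equation}

\emph{Step 3: the size of $|\theta_t|$.} In this step sums run over $n/2<t\le n$. From \eqref{eq:gtd},
\begin{align*}
(|\Delta_t|^2-|\Delta_{t-1}|^2)/\alpha_t&=-2M_ty_{t-1}^2+2\xi_ty_{t-1}+\alpha_t(\xi_t^2+o(1)),\\
(\theta_ty_t-\theta_{t-1}y_{t-1})/\alpha_t&=A_ty_{t-1}^2-A_t\theta_{t-1}^2-M_t\theta_{t-1}y_{t-1}+\xi_t\theta_{t-1}+o(\alpha_t).
\end{align*}
By \eqref{eq:abel}, both left sides sum to $O(\log^8n)$. By truncation, the martingale terms sum to $O_p(n^{(1-\eta)/2}\log^4n)$. All of these are $o_p(n^{1-\eta})$.

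The first identity now gives $\sum y_{t-1}^2\ge c_3n^{1-\eta}$ with probability tending to one. In the second, use $M_t|\theta y|\le A_ty^2/2+M_t^2\theta^2/(2A_t)$. This gives $\sum\theta_{t-1}^2\ge c_4n^{1-\eta}$ with probability tending to one. Dividing by the largest $|\theta_{t-1}|$, we get $\sum|\theta_{t-1}|\ge n^{1-\eta/2}/(C\log^4n)$. The first claim follows from \eqref{eq:f3}.

\emph{Step 4: the bootstrap.} Let $\tilde\Delta_t$ be the difference between a replicate and $(\theta_t,y_t)$. Then
\[
\tilde\Delta_t=\sum_{s\le t}\alpha_s\Gamma(t,s)(W_s-1)f_s,\qquad f_s=(0,\xi_s)-H_s(\Delta_{s-1}+\tilde\Delta_{s-1}).
\]
Given the data, $\Gamma$ is fixed and the $(W_s-1)f_s$ are martingale differences. Write $\E_W$ for the conditional expectation. Then $\E_W|\tilde\Delta_t|^2\le C\sum_{s\le t}\alpha_s^2(1+\E_W|\tilde\Delta_{s-1}|^2)$, so $\E_W|f_s|^2\le C$ by Gronwall's inequality. By Lemma \ref{lem:stable},
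\[
\alpha_s\sum_{t\ge s}|\Gamma(t,s)|\le Cs^{-\eta}\sum_{t\ge s}e^{-(t^{1-\eta}-s^{1-\eta})/C}\le C .
\]
Exchanging the order of summation gives $\E_W|n^{-1}\sum_{t\le n}\tilde\Delta_t|^2\le C/n$. The empirical second moment of the bootstrap differences is thus $O_p(1/n)$, whatever the number of replicates. Both intervals lie within $O_p(n^{-1/2})$ of $\bar\theta_n$. Since $\eta<1$, they miss $\theta_*$ with probability tending to one. \qed

\section{Proofs for Section \ref{sec:cov}}

\subsubsection*{Proof of Theorem \ref{thm:main}(a)}
It suffices to consider an arbitrary sequence of processes, indexed by $n$.

If epoch $k$ is not contracting, then $|\Gamma(t_{k+1},t_k)G_k|$ is at least half the absolute value of the component of $G_k$ along a top right singular vector. Given the data, such an epoch passes with probability at most $2t_k^{-2}$. So the probability that some non-contracting epoch in $[\sqrt n,n]$ passes is $O(n^{-1/2})$. Remove this event and $\Gcal_{\sqrt n}^c$ from $\Ccal_n$, and call the result $\Ccal_n'$. Then $\Pbb(\Ccal_n\setminus\Ccal_n')\to0$.

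On $\Ccal_n'$, Lemma \ref{lem:pilot}, \eqref{eq:apriori} and \eqref{eq:checks} give
\begin{equation}\label{eq:bias}
|(P\Psi_n)\Tra(\theta_n-\theta_*)|\le C\sqrt n/\log n
\end{equation}
and
\[
\Big|\sum_{t\le n}\omega_t^2\varepsilon_t^2-\Omega_n\Big|\le C\log^2n\sum_{t<n}(|\Delta_t|+|\Delta_t|^2)\le C\big(n^{3/2-\eta}+n^{1-\eta/2}\big)\log^{10}n .
\]
Since $\eta>1/2$, it follows that for large $n$,
\begin{equation}\label{eq:qv}
\Big|\frac1n\sum_{t\le n}\omega_t^2\varepsilon_t^2-1\Big|\le\delta_n:=\frac2{\log n}\qquad\text{on }\Ccal_n' .
\end{equation}

The probability of $\Ccal_n'$ need not tend to one, so we complete the martingale. For $t\le n$ put
\[
X_t=n^{-1/2}w_{t-1}\Tra\xi_t\,\one\{|w_{t-1}|\le\log n\}.
\]
For $n<t\le3n$, let $X_t=\pm n^{-1/2}$ with independent fair signs. These are martingale differences bounded by $C\log n/\sqrt n$. Let $N_k=\sum_{t\le k}X_t$. For $s\le2$, let $\nu(s)$ be the first $k$ with $\sum_{t\le k}X_t^2\ge s$.

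The central limit theorem, applied to $X_t\one\{t\le\nu(1)\}$, gives $N_{\nu(1)}\implies\Ncal(0,1)$. By Doob's inequality,
\[
\E\max_{\nu(1-\delta_n)\le k\le\nu(1+2\delta_n)}\big(N_k-N_{\nu(1-\delta_n)}\big)^2\le4\big(3\delta_n+C\log^2n/n\big)\to0 .
\]
On $\Ccal_n'$, both $n$ and $\nu(1)$ lie in this range, by \eqref{eq:qv}. Combining this with \eqref{eq:pivot} and \eqref{eq:bias} yields
\[
\one_{\Ccal_n}\big(D_n(\hat\tau_n-\tau_*)/\sqrt n-N_{\nu(1)}\big)\to0\quad\text{in probability}.
\]
The event $L_n>\tau_*$ requires both $\Ccal_n$ and $D_n(\hat\tau_n-\tau_*)/\sqrt n>z$, and the event $U_n<\tau_*$ is symmetric. All claims follow. \qed

\medskip
The next lemma is the core of the length bound. It is deterministic.

\begin{lemma}\label{lem:steer}
Assume (A1) and (A2). On $\Gcal_T\cap\Ecal_T$,
\[
\sup_t|w_t|\le C,\qquad|P\Psi_n|\le Cn^{1-\eta+\eta_2},\qquad|\Omega_n-n|\le Cn^\eta,\qquad D_n/n\ge1/\bar\sigma_n-o(1).
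\]
\end{lemma}

\begin{proof}
Put $\hat S_t=e_t^2x_tx_t\Tra$ and $\hat v_t=v_t/|v_t|$. By \eqref{eq:rate}, $e_t$ is bounded and $\hat S_t=S_t+o(1)$. Update \eqref{eq:g} reads
\begin{equation}\label{eq:g2}
g_t=g_{t-1}+\zeta_t(A_t\hat v_{t-1}-\hat S_tg_{t-1}).
\end{equation}
Up to any fixed time, $g_t$, $v_t$, $\kappa_t$ and $1/\kappa_t$ are bounded by deterministic constants. So in Steps 1--3 we may take $t$ large.

\emph{Step 1: $g_t$ is bounded.} Let $\ell=\lceil t^\iota\rceil$ and $\Lambda=\sum_{k=t+1}^{t+\ell}\zeta_k$. Then $\Lambda\to0$, since $\iota<\eta_1$. Expanding \eqref{eq:g2} over this window gives
\[
g_{t+\ell}=\big(I-\Lambda\bar S+o(\Lambda)\big)g_t+O(\Lambda),\qquad\text{so}\qquad|g_{t+\ell}|\le(1-c\Lambda/2)|g_t|+C\Lambda .
\]
Inside the window, $|g_k|\le2|g_t|+1$. Hence $g_t$ is bounded. By \eqref{eq:v}, $|v_t-v_{t-1}|\le C\beta_t|v_{t-1}|$. So $\hat v_t$ and $\log|v_t|$ have increments $O(\beta_t)$.

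\emph{Step 2: two local relations.} Consider a window $\Wcal=(t,t+\ell]$ with $\ell=\lceil t^\varrho\rceil$. Then $\ell\zeta_t\to\infty$ and $\ell\beta_t\to0$. On $\Wcal$, the step sizes and $|v_k|$ are constant up to factors $1+o(1)$, and $\hat v_k=\hat v_t+o(1)$. Let $\langle\cdot\rangle$ denote the average over $k\in\Wcal$, and put
\[
K_\Wcal=\langle g_{k-1}\Tra\hat S_kg_{k-1}\rangle .
\]
Sum the increments of the bounded sequences $|g_k|^2/2$ and $g_k$ over $\Wcal$, and divide by $\ell\zeta_t$. This gives
\begin{equation}\label{eq:loc1}
\langle g_{k-1}\Tra A_k\rangle\hat v_t=K_\Wcal+o(1),\qquad\bar A\hat v_t=\langle\hat S_kg_{k-1}\rangle+o(1).
\end{equation}
Let $g^\circ=\bar S^{-1}\bar A\hat v_t$ and $Q=\hat v_t\Tra\bar A\Tra\bar S^{-1}\bar A\hat v_t$. On $\Ecal_T$, $g^\circ$ is bounded and $Q$ lies between positive constants. Take the inner product of the second relation with $g^\circ$. The Cauchy--Schwarz inequality gives
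\[
Q\le\sqrt{(Q+o(1))K_\Wcal}+o(1),
\]
so $K_\Wcal\ge(1-o(1))Q$. Since $u\Tra v_t=1$, a second use of Cauchy--Schwarz gives $|v_t|^2Q\ge\sigma(\bar A,\bar S)^{-2}$. Thus
\begin{equation}\label{eq:loc2}
K_\Wcal\ge c_5,\qquad|v_t|^2K_\Wcal\ge(1-o(1))\,\sigma(\bar A,\bar S)^{-2}.
\end{equation}

\emph{Step 3: $v_t$, $\kappa_t$ and $1/\kappa_t$ are bounded.} As $Pv_k=v_k-u$,
\begin{equation}\label{eq:vsq}
|v_k|^2-|v_{k-1}|^2=-2\beta_kq_k\psi_k\Tra(v_{k-1}-u)+O(\beta_k^2|v_{k-1}|^2).
\end{equation}
Here $q_k\psi_k\Tra v_{k-1}=|v_{k-1}|^2g_{k-1}\Tra A_k\hat v_{k-1}$ and $q_k\psi_k\Tra u=O(|v_{k-1}|)$. Summing over $\Wcal$ and using \eqref{eq:loc1},
\[
|v_{t+\ell}|^2-|v_t|^2=-2\ell\beta_t\big\{|v_t|^2(K_\Wcal+o(1))+O(|v_t|)\big\}.
\]
By \eqref{eq:loc2}, this is negative once $|v_t|$ exceeds a constant. Since $|v_k|$ changes by a factor $1+o(1)$ within a window, $v_t$ is bounded.

Hence $q_t$ is bounded, and so is the moving average $\kappa_t$. Now let $\Lambda=\sum_{k\in\Wcal}\alpha_k=o(1)$. We have $q_k^2e_k^2=|v_{k-1}|^2g_{k-1}\Tra\hat S_kg_{k-1}$ and $|v_{k-1}|\ge1$. So \eqref{eq:kappa} and \eqref{eq:loc2} give
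\[
\kappa_{t+\ell}\ge(1-\Lambda)\Big(\kappa_t+\sum_{k\in\Wcal}\alpha_kq_k^2e_k^2\Big)\ge(1-\Lambda)\kappa_t+\Lambda c_5/2 .
\]
Inside the window, $\kappa_k\ge(1-\Lambda)\kappa_t$. So $\kappa_t$ is bounded away from zero. It follows that $w_t$ is bounded and that $\kappa_t^{-1/2}$ has increments $O(\alpha_t)$.

\emph{Step 4: the two constraints.} The maximum and the total variation of $\kappa_{t-1}^{-1/2}/\beta_t$ over $t\le n$ are $O(n^{1-\eta+\eta_2})$. By \eqref{eq:v} and \eqref{eq:abel},
\[
P\Psi_n=-\sum_{t\le n}\frac{v_t-v_{t-1}}{\beta_t\sqrt{\kappa_{t-1}}}=O(n^{1-\eta+\eta_2}).
\]
The same argument applied to \eqref{eq:vsq} gives
\begin{equation}\label{eq:Dv}
\sum_{t\le n}\omega_t\psi_t\Tra(v_{t-1}-u)=O(n^{1-\eta+\eta_2}+n^{1-\eta_2})=o(n).
\end{equation}
For a smooth function $F$ on $(0,\infty)$,
\[
\frac{F(\kappa_t)-F(\kappa_{t-1})}{\alpha_t}=F'(\kappa_{t-1})(q_t^2e_t^2-\kappa_{t-1})+O(\alpha_t).
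\]
By \eqref{eq:abel}, the left side sums to $O(n^\eta)$, and so does the remainder. Taking $F(\kappa)=\log\kappa$ gives $\Omega_n=n+O(n^\eta)$. Taking $F(\kappa)=2\sqrt\kappa$ gives
\begin{equation}\label{eq:sqrt}
\sum_{t\le n}\frac{q_t^2e_t^2}{\sqrt{\kappa_{t-1}}}=\sum_{t\le n}\sqrt{\kappa_{t-1}}+O(n^\eta).
\end{equation}

\emph{Step 5: the length.} The windows $\Wcal_j\subset[\sqrt n,n]$ cover all but $o(n)$ steps. Put $\ell_j=n_{j+1}-n_j$ and $I_j=|v_{n_j}|^2K_{\Wcal_j}$. On $\Wcal_j$ we have $\kappa_k=\kappa_{n_j}+o(1)$. By \eqref{eq:loc1}, the averages of $q_k\psi_k\Tra v_{k-1}$ and of $q_k^2e_k^2$ over $\Wcal_j$ both equal $I_j+o(1)$. Therefore \eqref{eq:Dv} and \eqref{eq:sqrt} give, in turn,
\[
D_n=\sum_j\ell_j\frac{I_j}{\sqrt{\kappa_{n_j}}}+o(n)=\sum_j\ell_j\sqrt{\kappa_{n_j}}+o(n).
\]
Average the two expressions, and apply the arithmetic-geometric mean inequality and \eqref{eq:loc2}:
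\[
D_n\ge\sum_j\ell_j\sqrt{I_j}-o(n)\ge\sum_j\frac{\ell_j}{\sigma(\bar A_j,\bar S_j)}-o(n).\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}(b)}
Take $T'\ge T$, so that $\Ecal_T\subset\Ecal_{T'}$. By (A2), $1-\eta+\eta_2<(1+\eta)/2$. On $\Gcal_{T'}\cap\Ecal_{T'}$, the quantity $\bar\sigma_n$ is bounded. So for large $n$, Lemma \ref{lem:steer} gives all of \eqref{eq:checks} and $n/D_n\le\bar\sigma_n+\delta$ on this event.

By \eqref{eq:epoch} and Markov's inequality, the probability that $\Ecal_{T'}$ holds and epoch $k$ fails is at most $Ct_k^2\exp(-\log^2t_k/C)$. The sum of these bounds over $t_k\ge\sqrt n$ tends to zero. Hence the limit superior in (b) is at most $\sup\Pbb(\Gcal_{T'}^c)$. Let $T'\to\infty$. \qed

\subsubsection*{Proof of Corollary \ref{cor}}
By Proposition \ref{prop:exc} and Theorem \ref{thm:main}(b), $\Pbb(\Ccal_n)\to1$ and $n/D_n\le\bar\sigma_n+o_p(1)$. Theorem \ref{thm:main}(a) then gives the coverage. It remains to bound $\bar\sigma_n$.

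Fix $L$ and cut each $\Wcal_j\subset[\sqrt n,n]$ into blocks of length $L$. By orthogonality of martingale differences, $(\bar A_j,\bar S_j)$ differs from the average of the conditional block means by $o(1)$ in expectation, uniformly in $j$. In the action-value form, the set $\{(A_b,S_b):b\in\Bcal\}$ is a linear image of the convex set of occupancy measures. By \eqref{eq:block}, the expected distance from $(\bar A_j,\bar S_j)$ to this set is at most $C/L+o(1)$. The function $1/\sigma$ is Lipschitz on the compact set of bounded pairs whose smallest singular values are at least $c$. Let $n\to\infty$ and then $L\to\infty$, working on $\Ecal_T$ with $T$ arbitrarily large. This gives (i).

Under a schedule, the conditional mean of a block in stage $i$ is within $C/L$ of $(A_{b_i},S_{b_i})$, by (A3). The windows that contain a switch cover $o(n)$ steps. The same argument gives $1/\bar\sigma_n\to\sum_i\lambda_i/\sigma(b_i)$ in probability. If the schedule is followed only approximately, couple each block with one that follows it exactly from the same state. The conditional block mean changes by at most $C$ times the conditional expectation of the summed total variation distances in the block. For fixed $L$, the average of this over all blocks is $o(1)$ in expectation. This proves (ii). \qed

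\section{Proofs for Section \ref{sec:opt}}

\subsubsection*{Proof of Theorem \ref{thm:opt}(a)}
Write $J_i=J(b_i)$, $\sigma_i=\sigma_*(b_i)$ and $\chi_n=\one\{L_n>\tau_*\}$. A superscript $j$ on an expectation refers to the schedule $\bb^j$, whose policy in stage $i$ is $b_{i\wedge j}$.

\emph{Step 1: limit experiments.} Define the scores
\[
Z_{n,i}=\frac1{\sqrt n}\sum_{t\text{ in stage }i}\frac{\bar\psi(s_t,a_t)\,\varepsilon_t}{\varsigma^2(s_t,a_t)},\qquad Z_n=(Z_{n,1},\ldots,Z_{n,k}).
\]
Consider the base MDP under $\bb^j$. By the law of large numbers for uniformly ergodic chains and the martingale central limit theorem, $Z_n\implies Z$, where the $Z_i\sim\Ncal(0,\lambda_iJ_{i\wedge j})$ are independent.

For $h'\in\R^d$, the density in \eqref{eq:local} is $1+\varepsilon\{\bar\psi\Tra h'/(\sqrt n\varsigma^2)+O(1/n)\}$, where the $O(1/n)$ term depends only on $(s,a)$. The action probabilities cancel in the likelihood ratio. A Taylor expansion therefore gives
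\begin{equation}\label{eq:lan}
\log\frac{d\Pbb_{n,h'}}{d\Pbb_{n,0}}=\sum_{i=1}^k\Big((h')\Tra Z_{n,i}-\frac{\lambda_i}2(h')\Tra J_{i\wedge j}h'\Big)+o_p(1).
\end{equation}

Pass to a subsequence along which the power under $\bb$ tends to its limit superior. Refine it so that $(Z_n,\chi_n)$ converges in law to some $(Z,\chi)$ under the base MDP and each $\bb^j$. Put $\chi^j(Z)=\E[\chi|Z]\in[0,1]$.

We use Le Cam's third lemma \citep[Theorem 6.6]{vaart}. It states that if a statistic and the likelihood ratio converge jointly to $(X,V)$ with $\E V=1$, then under the alternative the statistic converges to the law $\E[\one\{X\in\cdot\}V]$. By \eqref{eq:lan}, for every $h'$ and every Borel set $R$ whose boundary has Lebesgue measure zero,
\begin{equation}\label{eq:third}
\E^j_{n,h'}[\one_R(Z_n)\chi_n]\to\E^j_{h'}[\one_R(Z)\chi^j(Z)].
\end{equation}
Under $\E^j_{h'}$, the $Z_i\sim\Ncal(\lambda_iJ_{i\wedge j}h',\lambda_iJ_{i\wedge j})$ are independent. In this experiment put
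\[
X_i=\frac{u\Tra J_{i\wedge j}^{-1}Z_i}{\sigma_{i\wedge j}}\sim\Ncal\Big(\frac{\lambda_iu\Tra h'}{\sigma_{i\wedge j}},\lambda_i\Big),\qquad\chi^j_*=\one\Big\{\sum_{i=1}^kX_i>z\Big\}.
\]
Then $\E_h^j\chi_*^j=\Pi(\bb^j)$, and $\E^j_{h'}\chi_*^j=p$ whenever $u\Tra h'=0$.

We prove by induction on $j$ that $\E^j_h\chi^j\le\Pi(\bb^j)$, and that $\chi^j=\chi_*^j$ almost everywhere if $j<k$. The case $j=k$ is the theorem. Let
\[
h_j=h-(u\Tra h)J_j^{-1}u/\sigma_j^2,
\]
so that $u\Tra h_j=0$ and $\tau_{n,h_j}=\tau_*$. Write $Z_{<j}=(Z_1,\ldots,Z_{j-1})$.

\emph{Step 2: honesty bounds the conditional error.} We claim that
\begin{equation}\label{eq:cef}
\E^j_{h_j}[\chi^j|Z_{<j}]\le\E^j_{h_j}[\chi^j_*|Z_{<j}]\quad\text{almost everywhere}.
\end{equation}
For $j=1$ this is honesty under $b_1$. For $j>1$, let $R$ be a rectangle of values of $Z_{<j}$. The schedules $\bb^{j-1}$ and $\bb^j$ agree in their first $j-1$ stages. Consider the behavior policy that runs these stages, and then continues with $\bb^j$ if $(Z_{n,1},\ldots,Z_{n,j-1})\in R$ and with $\bb^{j-1}$ otherwise.

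This policy stays in $\Bcal$. The procedure sees only the trajectory and the policies in force, so its error probability at $h_j$ is exactly
\[
\E^j_{n,h_j}[\one_R\chi_n]+\E^{j-1}_{n,h_j}[\one_{R^c}\chi_n].
\]
By honesty, \eqref{eq:third} and the induction hypothesis $\chi^{j-1}=\chi_*^{j-1}$,
\[
\E^j_{h_j}[\one_R\chi^j]\le p-\E^{j-1}_{h_j}[\one_{R^c}\chi_*^{j-1}]=\E^{j-1}_{h_j}[\one_R\chi_*^{j-1}]=\E^j_{h_j}[\one_R\chi_*^j].
\]
For the last equality, note that $Z_{<j}$ has the same law in both experiments and determines $\sum_{i<j}X_i$ in the same way. In both, $\sum_{i\ge j}X_i$ is independent of $Z_{<j}$ and has law $\Ncal(0,\sum_{i\ge j}\lambda_i)$. Since $R$ is an arbitrary rectangle, \eqref{eq:cef} follows.

\emph{Step 3: a conditional Neyman--Pearson argument.} In experiment $j$, the vector $(Z_j,\ldots,Z_k)$ is independent of $Z_{<j}$. Its likelihood ratio for $h$ against $h_j$ is proportional to
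\[
\exp\Big((h-h_j)\Tra\sum_{i\ge j}Z_i\Big)=\exp\Big(\frac{u\Tra h}{\sigma_j}\sum_{i\ge j}X_i\Big).
\]
So for each value of $Z_{<j}$, the test $\chi^j_*$ is a likelihood ratio test whose statistic has a continuous law. By \eqref{eq:cef} and the Neyman--Pearson lemma,
\[
\E^j_h[\chi^j|Z_{<j}]\le\E^j_h[\chi^j_*|Z_{<j}],
\]
with equality only if the two tests agree for almost all $(Z_j,\ldots,Z_k)$. All the Gaussian laws here have the same null sets, so we may integrate to obtain $\E_h^j\chi^j\le\Pi(\bb^j)$. If $j<k$, the hypothesis of the theorem and \eqref{eq:third} give the reverse inequality. Then $\chi^j=\chi^j_*$ almost everywhere, which completes the induction. \qed

\subsubsection*{Proof of Theorem \ref{thm:opt}(b)}
For each $h'$ and all large $n$, the MDPs \eqref{eq:local} satisfy (A1) with a common constant under every behavior policy. Theorem \ref{thm:main}(a) therefore gives honesty.

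Consider the base MDP under a schedule $\bb$. By Corollary \ref{cor} and the identity $\sigma=\sigma_*$,
\[
\Pbb(\Ccal_n)\to1,\qquad D_n/n\ge\sum_i\lambda_i/\sigma_*(b_i)-o_p(1).
\]
By \eqref{eq:lan}, $\Pbb_{n,h}$ is contiguous to $\Pbb_{n,0}$, so both statements also hold under $\Pbb_{n,h}$. On $\Ccal_n$,
\[
L_n>\tau_*\iff\frac{D_n(\hat\tau_n-\tau_{n,h})}{\sqrt n}+\frac{D_n}n\,u\Tra h>z .
\]
The first term is asymptotically standard normal under $\Pbb_{n,h}$, by Theorem \ref{thm:main}(a). Hence the power has limit inferior at least $\Pi(\bb)$. This holds for every schedule, including each $\bb^j$, so part (a) shows that the limit superior is at most $\Pi(\bb)$. The last two assertions of the theorem follow from (a), the second with $k=2$. \qed

\end{document}
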